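# Minimax quantile level selection for disease classification with close distributions, unequal samples and tail levels

Claude

*Autonomous unpublished manuscript*

**Abstract**

A biomarker measured many times on each subject can be summarized by the quantile whose level maximizes the standardized difference between the healthy and diseased distributions. Zhou, Huang, Yu and Ma gave the rate $N^{-2/7}$ for estimating this level, with two fixed distributions and samples of comparable size. We determine the minimax rate as a function of both sample sizes, the separation of the distributions, the tail probability of the level and the smoothness. We assume independent observations, densities of known local Hölder smoothness $s>2$ whose difference scales with their separation, a unique quadratic peak, and regular quantile densities at competing levels. A two-bandwidth procedure attains the rate once the effective signal outgrows an iterated logarithm of the inverse tail probability. A matching lower bound holds near every pair in the class. The rate is not monotone in the separation. For $s=3$, equal samples and a level away from the tails, it is $N^{-2/7}$ for well separated distributions and improves to $N^{-3/10}$ for suitably close ones. We also show that the original estimator, maximized over all levels, can be inconsistent under heavy tails.

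**Keywords**

Optimal quantile level, disease classification, minimax rate, weak signal, heavy tails

## 1 Introduction

An electrocardiogram (ECG) yields one value of each interval, amplitude and slope per heartbeat. These long series must be condensed before they enter a classifier. Disease often alters only a fraction of the beats, so a well chosen quantile can be more informative than the mean. Zhou et al.¹ proposed the level that maximizes the difference between two quantiles divided by its standard error. They estimated it with sample quantiles and kernel density estimates. Their main theorem gives a leading error term of order $h^2+(Nh^3)^{-1/2}$ for bandwidth $h$, which is at best $N^{-2/7}$. It treats two fixed distributions and sample sizes $N$ and $M$ of the same order.

The choice of level matters most when classification is hard. The two distributions may then be close, the best level may lie far in a tail, and one group may be much larger than the other. A theorem for fixed distributions does not describe these situations. We know of no sharper rate, and no lower bound, for this target.

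Several neighbouring problems have been studied. Hennig and Viroli² and Lai and McLeod³ proved consistency results for classifiers that choose quantile levels by classification loss. The closest theory of rates concerns the mode of one density. Following work by Eddy⁴ and Romano,⁵ Tsybakov⁶ obtained the minimax rate $N^{-(s-1)/(2s+1)}$ under smoothness $s$. Klemelä⁷ and Arias-Castro et al.⁸ treated adaptation. Hall and Kang⁹ showed that the biases of two kernel estimates can cancel in a classification rule.

The rate for a mode turns out to describe only one regime of the present problem. When the distributions are close, an error common to both density estimates enters the quantile difference and its standard error in nearly the same way. What remains is the error of a weighted trapezoidal rule, which is smallest when $N=M$. Under the conditions of Section 2, we exploit this cancellation and prove that no estimator can gain more.

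Two ingredients of our procedure are borrowed. Smoothing a baseline and an offset with different bandwidths is familiar in transfer learning.¹⁰˒¹¹ Confidence bands with a local iterated logarithm correction were developed by Dümbgen and Wellner.¹²

Section 2 presents the procedure and the two theorems. Section 3 works out three cases, and Section 4 discusses limitations. Proofs are in the appendices.

## 2 A two-bandwidth quantile level selection procedure

Let $X_1,\dots,X_N$ and $Y_1,\dots,Y_M$ be independent iid samples from $F$ and $G$, labelled so that $N\ge M$. Each of the densities $f,g$ is positive and continuous on an open interval and zero outside it. Write $Q_F,Q_G$ for the quantile functions, $q_F,q_G$ for their derivatives, and $p_t=t(1-t)$. As in Zhou et al.,¹ the target $\tau$ maximizes

$$
J(t)=\frac{|Q_G(t)-Q_F(t)|}{\sqrt{p_t\{q_F(t)^2/N+q_G(t)^2/M\}}},\qquad 0<t<1. \tag{1}
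$$

Put

$$
x=Q_F(\tau),\quad y=Q_G(\tau),\quad p=p_\tau,\quad \sigma=\frac{p}{f(x)},\quad \delta=\min\Big\{1,\frac{|y-x|}{\sigma}\Big\}.
$$

Thus $p$ measures the tail probability, $\sigma$ is the local scale, and $\delta$ is the separation on that scale.

Let $D(t,t')=|\operatorname{logit}t-\operatorname{logit}t'|$. The Hölder norm $\|\cdot\|_s$ bounds the derivatives up to order $l=\lceil s\rceil-1$ and, on each interval of the domain, the $(s-l)$-Hölder constant of the $l$th derivative. For $s>2$ and $L\ge2$, let $\mathcal P(s,L)$ consist of the pairs for which $\tau$ exists, $J(\tau)>0$, and the following conditions hold.

**(C1)** Choose the unit of measurement so that $\sigma=1$. On the set $U$ of points within $1/L$ of $x$ or $y$, we have $\|f\|_s\le Lp$ and $\|g-f\|_s\le L\delta p$. Also $g(y)\ge p/L$.

**(C2)** For all $t$, $J(t)/J(\tau)\le 1-L^{-1}\min\{1,D(t,\tau)^2\}$.

**(C3)** If $J(t')\ge(1-1/L)J(\tau)/\sqrt2$ and $D(t,t')\le1/L$, then $q=q_F$ and $q=q_G$ are differentiable at $t$ and satisfy $p_t|q'(t)|/q(t)\le L$.

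The class depends on $N/M$ through $J$. The scaling of $g-f$ in (C1) is that of a small smooth shift or contamination. Condition (C3) is the condition of Csörgő and Révész,¹³ imposed only near levels that compete with $\tau$. No moments are required.

The procedure uses $s$ and a slowly growing number $\lambda\ge1$, such as $\log\log M$ for large $M$. It does not use $L,p,\sigma$ or $\delta$.

*Step 1: locate the peak.* Let $F_N,G_M$ be the empirical distribution functions. Define

$$
\ell_t=\log\log(4/p_t),\qquad \gamma_n(t)=\sqrt{\lambda\ell_tp_t/n}+\lambda\ell_t/n,
$$

$$
C_X(t)=\{z:|F_N(z)-t|\le\gamma_N(t)\},\qquad C_Y(t)=\{z:|G_M(z)-t|\le\gamma_M(t)\}.
$$

Divide $(0,1)$ into the blocks $\{t:j\le\lambda\operatorname{logit}t\le j+1\}$, $j\in\mathbb Z$. For a block $I=[t_1,t_2]$, put

$$
\bar q_X(I)=\frac{\sup C_X(t_2)-\inf C_X(t_1)}{t_2-t_1},
$$

define $\bar q_Y(I)$ likewise, and set

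$$
\underline J(I)=\inf_{t\in I}\frac{\operatorname{dist}\{C_X(t),C_Y(t)\}}{\sqrt{p_t\{\bar q_X(I)^2/N+\bar q_Y(I)^2/M\}}}.
$$

An infinite denominator gives the value zero, and this happens for all but finitely many blocks. Let $\check I$ maximize $\underline J$, let $\check t$ be its midpoint, and put

$$
\check p=p_{\check t},\qquad \check\sigma=\check p\,\bar q_X(\check I),\qquad \check\delta=\min\big[1,\operatorname{dist}\{C_X(\check t),C_Y(\check t)\}/\check\sigma\big].
$$

*Step 2: smooth the baseline and the difference.* Let $K$ be an infinitely differentiable kernel supported on $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Write $K_w=K(\cdot/w)/w$. Obtain $h_1$ and $h_2$ by rounding

$$
\check\sigma(N\check p)^{-1/(2s+1)}\quad\text{and}\quad\check\sigma(M\check p\check\delta^2)^{-1/(2s+1)}
$$

down to integer powers of two. Define

$$
\hat F=K_{h_1}*F_N,\qquad \hat G=\hat F+K_{h_2}*(G_M-F_N),\qquad \hat f=\hat F',\quad \hat g=\hat G'.
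$$

Invert $\hat F$ on the largest interval around $F_N^{-1}(\check t)$ where $\hat f>0$. Invert $\hat G$ in the same way around $G_M^{-1}(\check t)$. Substituting these inverses in (1) gives a function $\hat J$. The estimator $\hat\tau$ is the stationary point of $\hat J$ nearest to $\check t$. If any step is undefined, set $\hat\tau=1/2$.

To state the rate, let

$$
h=(Np)^{-1/(2s+1)},\quad b=(Mp\delta^2)^{-1/(2s+1)},\quad \iota=\frac{N-M}{N+M},\quad \kappa=\min(1,s-2),
$$

$$
r=b^s+\delta b^{s-1}+h^{s-1}\min\Big\{1,\ \iota\frac{\delta}{h}+\Big(\frac{\delta}{h}\Big)^{1+\kappa}\Big\}. \tag{2}
$$

**Theorem 1.** *Fix $s>2$ and $L\ge2$. Consider any sequence of sample sizes $N\ge M$ and pairs $(F,G)\in\mathcal P(s,L)$ along which*

$$
\lambda\to\infty,\qquad \frac{Mp\delta^2}{\lambda^3\log\log(4/p)}\to\infty. \tag{3}
$$

*Then*

$$
\hat\tau-\tau=-T/A+o_P(pr)=O_P(pr).
$$

*Here $A=(\log J)''(\tau)$ and, with $\omega=Mg(y)^2/\{Mg(y)^2+Nf(x)^2\}$,*

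$$
T=\omega\frac{(\hat f'-f')(x)}{f(x)^2}+(1-\omega)\frac{(\hat g'-g')(y)}{g(y)^2}-\frac{(\hat g-g)(y)-(\hat f-f)(x)}{f(x)g(y)(y-x)}. \tag{4}
$$

**Theorem 2.** *For $s>2$ and $L\ge2$ there is $c=c(s,L)>0$ with the following property. For all $N\ge M\ge1$ and every $(F,G)\in\mathcal P(s,L)$, there is $(\tilde F,\tilde G)\in\mathcal P(s,2L)$, with optimal level $\tilde\tau$, such that every estimator $\bar\tau$ satisfies*

$$
\max\Big[P_{F,G}\{|\bar\tau-\tau|\ge cp\min(r,1)\},\ P_{\tilde F,\tilde G}\{|\bar\tau-\tilde\tau|\ge cp\min(r,1)\}\Big]\ge\frac14 .
$$

*The values of $p$ and $\delta$ for the two pairs agree within a factor of two.*

For large enough $L$, Section 3 supplies pairs with every order of $p$ and $\delta$. Hence $pr$ is the minimax rate in probability among pairs with prescribed orders of $p$ and $\delta$, provided $Mp\delta^2/\log\log(4/p)\to\infty$. One only has to let $\lambda$ grow slowly enough.

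The effective signal $Mp\delta^2$ is of order $\min\{J(\tau)^2,Mp\}$. By Theorem 2, it must diverge for an error $o_P(p)$ to be uniformly attainable.

For $N=M$, the first two terms of (4) have the form found by Zhou et al.¹ The third is negligible for fixed distributions. For close distributions it cancels much of the first two. Theorem 1 is proved in Appendix A and Theorem 2 in Appendix B.

**Remark 1.** Suppose $s$ is only known to lie in a fixed finite subset of $(2,\infty)$. For each candidate $s'$, compute $\hat\tau_{s'}$ and the value $\check r_{s'}$ of (2) at $\check p,\check\delta$. Select the largest $s'$ such that $|\hat\tau_{s'}-\hat\tau_{s''}|\le\lambda\check p\check r_{s''}$ for all smaller candidates $s''$. This is Lepski's rule, which Klemelä⁷ used for modes. For $b\le1$ the rate (2) is nonincreasing in $s$, and the classes are nested up to a change of $L$. By Theorem 1, the true $s$ passes the comparison with probability tending to one. The selected estimator therefore has error $O_P(\lambda pr)$ under (3).

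**Remark 2.** Two distributions symmetric about the same point have mirror-image optimal levels. One may then restrict (1), (C2), (C3) and the blocks to $t\ge1/2$, and require $D(\tau,1/2)\ge1/L$. The proofs are unchanged.

## 3 Three cases

**Case 1: Fixed distributions.** Fix $F$, $G$ and $N/M$. Suppose each density is continuously differentiable inside its support and $s$-Hölder near both $x$ and $y$. Suppose also that $J$ vanishes at both ends of $(0,1)$ and has a unique maximizer, with $J''(\tau)<0$. By compactness, (C1)–(C3) hold for some $L$, and the rate is

$$
N^{-(s-1)/(2s+1)}.
$$

For every $s>3$ this is faster than $N^{-2/7}$, and the exponent approaches $1/2$ as $s$ grows. For $s=3$ and separation of order one, Theorem 2 shows that $N^{-2/7}$ cannot be improved uniformly.

**Case 2: Close distributions and tail levels.** With $z=\operatorname{logit}t$, take

$$
Q_F(t)=z,\qquad Q_G(t)=z+\theta e^{-(z-z_0)^2},
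$$

where $z_0\in\mathbb R$ and $\theta>0$ is below a small absolute constant. As a function of $z$,

$$
\log J=\text{constant}-(z-z_0)^2+\tfrac12\log p_t+O(\theta),
$$

where the bound on the remainder also holds for two derivatives. The second derivative of $\log J$ is therefore at most $-1$, and its first derivative at $z_0$ is at most one in absolute value. This gives (C2) and $|\operatorname{logit}\tau-z_0|\le1$.

Here $\sigma=1$ and $\delta\asymp\theta$. The derivatives of $\log q_F$ and $\log q_G$ in $z$ are bounded, which gives (C3). Each derivative of the logistic density is $O(p)$ on $U$, and $G$ is $F$ composed with a map that differs from the identity by $O(\theta)$ in each derivative. This gives (C1). So one value of $L$ accommodates all orders of $p$ and $\delta$ and all ratios $N/M$.

Table 1 evaluates (2) in the simplest setting. The rate is faster than $N^{-2/7}$ whenever $N^{-1/6}\ll\delta\ll N^{-1/7}$. It reaches $N^{-3/10}$ at $\delta=N^{-3/20}$. Bringing the distributions closer can thus make their optimal level easier to estimate.

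**Table 1.** Minimax rate for $s=3$, $N=M$ and $p$ bounded away from zero.

| Separation | Rate |
|---|---|
| $N^{-1/2}\ll\delta\le N^{-3/20}$ | $(N\delta^2)^{-3/7}$ |
| $N^{-3/20}\le\delta\le N^{-1/7}$ | $\delta^2$ |
| $N^{-1/7}\le\delta\le1$ | $N^{-2/7}$ |

A large reference sample helps further. For $s=3$, $p\asymp1$, $N\ge M^{7/6}$ and $\delta=M^{-1/9}$, the rate is $M^{-1/3}$. For $\delta\asymp1$ it remains $M^{-2/7}$, however large $N$ is.

**Case 3: Heavy tails.** The original estimator maximizes over all levels the version of (1) built from sample quantiles and kernel density estimates. Its theorem is stated without a tail condition, but one is needed.

**Proposition 1.** *Let $N=M$ and $G=t(\nu)$ with $0<\nu<14/5$. Let $F$ be standard normal or a nonzero translate of $G$. Use bandwidths of order $N^{-1/7}$ and a nonnegative kernel of bounded variation that is positive at zero. Then all maximizers of $J$ lie in a fixed compact subset of $(0,1)$. However, for each $\varepsilon\in(0,1/2)$, the probability that the original criterion is maximized in $[\varepsilon,1-\varepsilon]$ tends to zero.*

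The proof is in Appendix C. The failure comes from extreme order statistics, so a search on a fixed grid of levels would not reveal it.

For two translates of $t(2)$ we have $f\{Q_F(t)\}=(2p_t)^{3/2}$. Hence $J$ is proportional to $p_t$ and $\tau=1/2$. Case 1 applies with every $s$, while the original estimator is inconsistent.

## 4 Discussion

Each term of (2) has a separate source. The first is the error in the difference of the densities, and the second is the error in its derivative. The third is the part of the baseline error that survives cancellation. The proof of Theorem 2 shows that each is unavoidable.

Some questions remain open. We assume independence, whereas beats from one subject are likely to be correlated. The upper bound does not cover tail levels for which $Mp\delta^2$ diverges no faster than $\log\log(4/p)$. We do not treat $s\le2$ or adaptation over a continuum of smoothness values. Step 1 is deliberately conservative, and we have not studied its performance in finite samples.

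## Appendix A. Proof of Theorem 1

### A.1 Normalization

Constants $c,C$ depend only on $s$, $L$ and the kernel, and may change from line to line. Choose the unit so that $\sigma=1$, and index levels by $v=(t-\tau)/p$. Replace every distribution function $H$, true or estimated, by $(H-\tau)/p$. This divides densities by $p$, multiplies $T$ by $p$, and multiplies $A$ by $p^2$. We keep the same letters.

With $d=g-f$ and $\Delta=y-x$, we now have

$$
F(x)=G(y)=0,\quad f(x)=1,\quad g(y)\ge1/L,\quad \|f\|_s\le L,\quad \|d\|_s\le L\delta,\quad \delta=\min(1,|\Delta|).
$$

Write $\alpha=M/(N+M)$, and let $r_1,r_2,r_3$ be the three terms of (2). We have $h\le b$ and

$$
h^{s+1/2}=(Np)^{-1/2}\le(Mp)^{-1/2}=\delta b^{s+1/2}. \tag{5}
$$

Consequently $h^s\le\delta^{1/2}b^s=(br_1r_2)^{1/2}$. For $b\le1$ this gives

$$
b^{s+1/2}+\delta b^s+h^s\le2b^{1/2}r. \tag{6}
$$

Let $V$ be the set of points within $1/(2L)$ of $x$ or $y$. Choose $c_0\le1/(4L)$ so that $f\ge1/2$ within $c_0$ of $x$ and $g\ge1/(2L)$ within $c_0$ of $y$. For a small constant $c_1$ and $|v|\le c_1$, the points $x_v=F^{-1}(v)$ and $y_v=G^{-1}(v)$ lie within $c_0/2$ of $x$ and $y$, respectively. They have bounded derivatives in $v$.

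Put $\Delta_v=y_v-x_v$. Then

$$
|\Delta_v'|=|1/g(y_v)-1/f(x_v)|\le C\{\delta+\min(1,|\Delta_v|)\}\le C(\delta+|\Delta_v-\Delta|).
$$

Gronwall's inequality gives

$$
|\Delta_v'|\le C\delta,\qquad \Delta_v/\Delta=1+O(|v|). \tag{7}
$$

We take $c_1$ small enough that $\Delta_v/\Delta\ge1/2$.

### A.2 A deterministic expansion

Let $\tilde F,\tilde G$ be three times continuously differentiable on $V$, with derivatives $\tilde f=f+\xi$ and $\tilde g=g+\xi+\eta$. Define

$$
e=\delta^{-1}\Big\{\sup_{|z-x|\le1/(2L)}|\tilde F-F|(z)+\sup_{|z-y|\le1/(2L)}|\tilde G-G|(z)\Big\},
$$

$$
\epsilon=e+\|\xi\|_{C^2(V)}+\delta^{-1}\|\eta\|_{C^2(V)},\qquad \rho=e+|\xi(x)|+|\xi(y)|+|\eta(y)|.
$$

Expression (4) becomes

$$
T=\omega\xi'(x)+(1-\omega)\frac{\xi'(y)+\eta'(y)}{g(y)^2}-\frac{\xi(y)+\eta(y)-\xi(x)}{g(y)\Delta}. \tag{8}
$$

**Lemma 1.** *For sufficiently small $c_1$, we have $-C\le(\log J)''\le-3/(2L)$ on $[-c_1,c_1]$. If $\epsilon$ is below a constant, the local inverses of $\tilde F$ near $x$ and $\tilde G$ near $y$ define a criterion $\tilde J$ on this interval, and*

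$$
\|\log\tilde J-\log J\|_{C^2[-c_1,c_1]}\le C\epsilon^\kappa. \tag{9}
$$

*It has exactly one stationary point $\tilde v$ there, and*

$$
|\tilde v|\le C\epsilon,\qquad |\tilde v+T/A|\le C(\rho+\epsilon^\kappa|T|). \tag{10}
$$

*Proof.* For small $\epsilon$, the functions $\tilde f$ and $\tilde g$ are bounded below within $c_0$ of $x$ and $y$, respectively. So the inverses exist and satisfy

$$
|\tilde x_v-x_v|+|\tilde y_v-y_v|\le C\delta e. \tag{11}
$$

Only values within $c_0$ of $x$ or $y$ enter the rest of the proof. After multiplication by a smooth cutoff, we may therefore regard $f,d,\xi,\eta$ as functions on $\mathbb R$ with comparable norms.

For points $z,z'$ with $|z'-z|\ge\delta/4$ and for $j=0,1$, put

$$
R_j=\frac{g^{(j)}(z')-f^{(j)}(z)}{z'-z}=\int_0^1f^{(j+1)}\{z+u(z'-z)\}\,du+\frac{d^{(j)}(z')}{z'-z}.
$$

Let $W$ collect $R_0$, $R_1$, and the values $f^{(j)}(z),g^{(j)}(z')$ for $j\le2$. The last display shows that $W$ is bounded and has the following properties.

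(a) Suppose $z$ and $z'$ each move by $O(u)$, with $u\le1$, and $z'-z$ moves by $O(\delta u)$. Then $W$ changes by $O(u^\kappa)$.

(b) Under the same move, $f,g,f',g',R_0$ change by $O(u)$. This uses only $C^2$ bounds, so it also holds for $\tilde f,\tilde g$.

(c) Replacing $f,g$ by $\tilde f,\tilde g$ at fixed points changes $W$ by $O(\epsilon)$.

Now take $(z,z')=(x_v,y_v)$ and let $\Psi=(\log J)'$. Differentiating (1) gives

$$
\Psi=-\frac{R_0}{fg}+\omega_v\frac{f'}{f^2}+(1-\omega_v)\frac{g'}{g^2}-\frac12\frac{d}{dv}\log\{1+(1-2\tau)v-pv^2\}, \tag{12}
$$

where $\omega_v=\alpha g^2/\{\alpha g^2+(1-\alpha)f^2\}$. Moreover,

$$
\frac{dR_0}{dv}=\frac{R_1}{g}+\frac{R_0(R_0-f')}{fg}.
$$

Apart from the last term of (12), both $\Psi$ and $\Psi'$ are thus Lipschitz functions of $W$, uniformly in $\alpha$. That last term has bounded derivatives and is the same for $J$ and $\tilde J$.

By (7) and (a), $|\Psi'(v)-A|\le C|v|^\kappa$. Since $d\operatorname{logit}t/dv=1$ at zero, (C2) gives $\Psi(0)=0$ and $A\le-2/L$. This proves the first assertion.

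Next, (11), (a) and (c) give (9). For the undifferentiated logarithm we also use $(\tilde y_v-\tilde x_v)/\Delta_v=1+O(e)$. In particular, $\tilde\Psi=(\log\tilde J)'$ satisfies $\tilde\Psi'\le-1/L$ when $\epsilon$ is small.

At $v=0$, (11) and (b) let us evaluate the perturbed version of (12) at $(x,y)$ instead of $(\tilde x_0,\tilde y_0)$, with error $O(e)$. Formula (12) is affine in $R_0,f',g'$. Its coefficients are Lipschitz in $f,g$, so they change by $O(\rho)$. Hence

$$
\tilde\Psi(0)=T+O(\rho)=O(\epsilon).
$$

It follows that $\tilde\Psi$ has a unique zero $\tilde v=O(\epsilon)$. By the mean value theorem, $\tilde v=-\tilde\Psi(0)/\{A+O(\epsilon^\kappa)\}$, which proves (10). ∎

We next isolate the cancellation. Suppose $\delta\le1/(2L)$. Then $|\Delta|=\delta$, the segment from $x$ to $y$ lies in $V$, $g(y)=1+O(\delta)$ and $\omega=\alpha+O(\delta)$. Write $\xi[x,y]=\int_0^1\xi'(x+u\Delta)\,du$. From (8),

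$$
T=\mathcal E(\xi)+\frac{(1-\omega)\eta'(y)}{g(y)^2}-\frac{\eta(y)}{g(y)\Delta}+O\big(\delta\{|\xi'(x)|+|\xi'(y)|+|\xi[x,y]|\}\big), \tag{13}
$$

where, by integration by parts,

$$
\mathcal E(\xi)=\alpha\xi'(x)+(1-\alpha)\xi'(y)-\xi[x,y]=\Delta\int_0^1(u-\alpha)\xi''(x+u\Delta)\,du. \tag{14}
$$

Note that $\int_0^1(u-\alpha)\,du=\iota/2$.

### A.3 The first step

In this subsection we keep $\sigma=1$ but use the original distribution functions and levels.

**Lemma 2.** *Under (3), the quantities $D(\check t,\tau)$, $F_N^{-1}(\check t)-x$ and $G_M^{-1}(\check t)-y$ tend to zero in probability. The ratios $\check p/p$, $\check\sigma/\sigma$ and $\check\delta/\delta$ tend to one in probability.*

*Proof.* The function $\Gamma=F_N\circ Q_F$ is a uniform empirical distribution function, and $\{\Gamma(t)-t\}/(1-t)$ is a martingale. Doob's inequality and the Bernstein bound on its moment generating function give, for $j\ge1$,

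$$
P\Big\{\sup_{t\le2^{-j}}|\Gamma(t)-t|>u\Big\}\le2\exp\{-cN\min(2^ju^2,u)\}. \tag{15}
$$

On $[2^{-j-1},2^{-j}]$ we have $p_t\ge2^{-j-2}$ and $\ell_t\ge c\log(j+1)$. The probability that $|\Gamma(t)-t|>\gamma_N(t)$ somewhere on this interval is thus at most $2(j+1)^{-c\lambda}$. Sum over $j$, and argue in the same way for $t\ge1/2$ and for the second sample. With probability tending to one,

$$
Q_F(t)\in C_X(t)\quad\text{and}\quad Q_G(t)\in C_Y(t)\qquad\text{for all }t.
$$

We work on this event.

*All blocks.* The numerator in $\underline J(I)$ is at most $|Q_G(t)-Q_F(t)|$. Also $\bar q_X(I)$ and $\bar q_Y(I)$ are at least the averages of $q_F$ and $q_G$ over $I$. Put

$$
S=(q_F^2/N+q_G^2/M)^{1/2},\qquad \bar S=(\bar q_X^2/N+\bar q_Y^2/M)^{1/2}.
$$

Averaging the inequality $S\le q_F/\sqrt N+q_G/\sqrt M$ gives $\min_IS\le\sqrt2\,\bar S$. Hence $\underline J(I)\le\sqrt2\max_IJ$.

If $\max_IJ$ reaches the threshold in (C3) and $\lambda\ge L$, then (C3) applies throughout $I$. In that case $S\le e^{L/\lambda}\bar S$ on $I$. So every block satisfies

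$$
\underline J(I)\le(1-1/L)J(\tau)\qquad\text{or}\qquad\underline J(I)\le e^{L/\lambda}\min_IJ. \tag{16}
$$

*Blocks near $\tau$.* Let $\gamma$ be the supremum of $\gamma_M(t)$ over $|t-\tau|\le c_1p$. By (3), $\gamma=o(p\delta/\lambda)$. For $|t-\tau|\le c_1p/2$, monotonicity gives

$$
C_X(t)\subset[Q_F(t-3\gamma),Q_F(t+3\gamma)],
$$

and likewise for $C_Y(t)$. Both intervals therefore have length $o(\delta/\lambda)$, while a block in this range has length of order $p/\lambda$. Together with (7), this shows that on blocks at distance $D=o(1)$ from $\tau$,

$$
\frac{\bar q_X(I)}{q_F(\tau)}\to1,\qquad\frac{\bar q_Y(I)}{q_G(\tau)}\to1,\qquad\frac{\operatorname{dist}\{C_X(t),C_Y(t)\}}{|\Delta|}\to1 \tag{17}
$$

uniformly. The block containing $\tau$ thus has $\underline J=\{1+o(1)\}J(\tau)$.

By (16), $\min_{\check I}J\ge\{1-o(1)\}J(\tau)$, and (C2) gives $D(\check t,\tau)\to0$. The remaining claims follow from (17) for $\check I$, and from $F_N^{-1}(\check t)\in C_X(\check t)$ and $G_M^{-1}(\check t)\in C_Y(\check t)$. ∎

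### A.4 The second step

Return to the normalization of A.1. By Lemma 2 and the rounding, with probability tending to one $(h_1,h_2)$ is one of a bounded number of deterministic pairs with $h_1\asymp h$ and $h_2\asymp b$. By a union bound, it suffices to bound $\epsilon$, $\rho$ and $T$ for one such pair. Take $\tilde F=\hat F$ and $\tilde G=\hat G$, and note that $b\to0$ by (3).

*Density estimates.* Split $\xi=\xi_0+\xi_1$ and $\eta=\eta_0+\eta_1$ into centred parts and biases. Taylor's formula gives, on $V$ and for integers $0\le j<s$,

$$
|\xi_1^{(j)}|\le Ch^{s-j},\qquad|\eta_1^{(j)}|\le C\delta b^{s-j}. \tag{18}
$$

For any $j\ge0$ and $z\in V$, the variable $\xi_0^{(j)}(z)$ is a sum of independent centred terms of size $O\{(Nph^{j+1})^{-1}\}$. Its variance is $O\{(Nph^{2j+1})^{-1}\}$. The same holds for $\eta_0$, with $M,b$ in place of $N,h$. Since $Nph\ge1$ and $Mpb\ge1$, Rosenthal's inequality yields, for each $m\ge2$,

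$$
\|\xi_0^{(j)}(z)\|_{L^m(P)}\le C_{j,m}h^{s-j},\qquad\|\eta_0^{(j)}(z)\|_{L^m(P)}\le C_{j,m}\delta b^{s-j}. \tag{19}
$$

Cover $V$ by $O(1/h)$ subintervals of length $h$. On each, use $\sup|\phi|\le h^{-1}\int(|\phi|+h|\phi'|)$. Then (19) gives $\sup_V|\xi_0^{(j)}|=O_P(h^{s-j-1/m})$. Similarly, $\sup_V|\eta_0^{(j)}|=O_P(\delta b^{s-j-1/m})$. Choosing $1/m<s-2$ shows that

$$
\|\xi\|_{C^2(V)}+\delta^{-1}\|\eta\|_{C^2(V)}=o_P(1).
$$

*Distribution function estimates.* Points within $1/L$ of $x$ have a tail probability $O(p)$ under the first distribution. By (15), the normalized $F_N-F$ is $O_P\{(Np)^{-1/2}\}$ uniformly there. Likewise, $G_M-G$ is $O_P\{(Mp)^{-1/2}\}$ uniformly within $1/L$ of $y$.

The latter interval has probability $O(p)$ under the first distribution. The uniform empirical process has stationary increments, so the oscillation of $F_N-F$ over it is $O_P\{(Np)^{-1/2}\}$. Now

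$$
\hat G-E\hat G=K_{h_2}*(G_M-G)+(K_{h_1}-K_{h_2})*(F_N-F).
$$

The last kernel has integral zero, so only this oscillation matters. The biases of $\hat F$ and $\hat G$ are $O(h^{s+1}+\delta b^{s+1})$.

By (5), $e=O_P(b^{s+1/2})$. With (6), (18) and (19), we obtain

$$
\epsilon=o_P(1),\qquad\rho=O_P(b^{1/2}r). \tag{20}
$$

*The leading term.* If $\delta>1/(2L)$, then (8) directly gives $T=O_P(b^{s-1})=O_P(r_2)$.

Otherwise use (13). By (18) and (19), all its terms except $\mathcal E(\xi)$ are $O_P(r_1+r_2)$. The first form of (14) gives $\mathcal E(\xi)=O_P(h^{s-1})$.

When $\delta\le h$, we also have, for $z$ between $x$ and $y$,

$$
\|\xi''(x)\|_{L^2(P)}\le Ch^{s-2},\qquad\|\xi''(z)-\xi''(x)\|_{L^2(P)}\le Ch^{s-2}(\delta/h)^\kappa.
$$

For the centred part, the second bound follows from (19) with $j=3$. For the bias, it follows from (18) if $s>3$, and from the Hölder continuity of $f''$ and $K_{h_1}*f''$ if $s\le3$. The second form of (14) now gives

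$$
\mathcal E(\xi)=O_P\big[\delta h^{s-2}\{\iota+(\delta/h)^\kappa\}\big].
$$

Thus $\mathcal E(\xi)=O_P(r_3)$, and $T=O_P(r)$ in every case.

*Conclusion.* By Lemmas 1 and 2, with probability tending to one the inverses used in Step 2 agree on $[-c_1,c_1]$ with those of Lemma 1. Both $(\check t-\tau)/p$ and the unique stationary point in this interval are $o_P(1)$. So that point is the one selected. Equations (10) and (20) give

$$
(\hat\tau-\tau)/p=-T/A+o_P(r)=O_P(r).
$$

Undoing the normalization proves Theorem 1. ∎

## Appendix B. Proof of Theorem 2

We use Le Cam's two-point method¹⁴ in the normalization of A.1. For $j=0,1,2,3$, fix a smooth function $\phi_j$ supported in $[-1,1]$, with integral zero and $\phi_j(z)=z^j$ for $|z|\le1/2$.

The alternative has densities $f+\xi$ and $g+\xi+\eta$. We first choose a large constant $B$ and a small constant $a$, and then a small constant $b_*$. Suppose for now that $b\le b_*$.

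*Perturbing the difference.* If $r_3<B(r_1+r_2)$, take $\xi=0$ and

$$
\eta(z)=a\delta b^s\phi_j\{(z-y)/b\}.
$$

If $r_1\ge r_2$, use $j=0$. Then $\delta\le b<1$, so $|\Delta|=\delta$ and (8) gives $|T|=ar_1/g(y)$. If $r_2>r_1$, use $j=1$, which gives $T=a(1-\omega)r_2/g(y)^2$. Since $N\ge M$, the factor $1-\omega$ is bounded below. In both cases $|T|\ge car$.

*Perturbing both densities.* If $r_3\ge B(r_1+r_2)$, then $r_3\le b^{s-1}$ forces $\delta\le1/B$. Take $\eta=0$, and consider the following choices of $\xi$.

1. Let $\xi(z)=aw^s\phi_1\{(z-y)/w\}$ with $w=\min(h,\delta)$. Then $\mathcal E(\xi)=a(1-\alpha)w^{s-1}$.
2. If $\delta\le h/2$, let $\xi(z)=ah^s\phi_2[\{z-(x+y)/2\}/h]$. Then (14) gives $|\mathcal E(\xi)|=a\iota\delta h^{s-2}$.
3. If $\delta\le h/2$, use $\phi_3$ in place of $\phi_2$. Then (14) gives $\mathcal E(\xi)=a\delta^2h^{s-3}/2$.

Since

$$
r_3=\min\{h^{s-1},\ \iota\delta h^{s-2}+\max(\delta^2h^{s-3},\delta^{s-1})\},
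$$

one of the available choices has $|\mathcal E(\xi)|\ge car_3$, with $c$ depending only on $s$. The remainder in (13) is at most $Ca\delta h^{s-1}\le Car_3/B$. For large $B$, we again have $|T|\ge car$.

*Displacement of the peak.* In every case, (5) and (6) give

$$
e\le C(h^{s+1}/\delta+b^{s+1})\le Cb^{s+1/2},\qquad\epsilon\le Cb^{s-2},\qquad\rho\le Cb^{1/2}r.
$$

For small $b_*$, Lemma 1 yields $|\tilde v|\ge car$.

*Membership in the class.* The perturbations integrate to zero. For large $B$ and small $b_*$, they are supported where the densities being changed are bounded below. They therefore define probability distributions. The quantile functions change only at levels $|v|<c_1$.

The new values of $p,\sigma,\delta$ equal the old ones times $1+O(\epsilon)$, and $x,y$ move by $O(\epsilon)$. The new set $U$, defined with $2L$, thus lies in the old one. Also $\|\xi\|_s\le Ca$ and $\|\eta\|_s\le Ca\delta$. Hence (C1) holds with $2L$ when $a$ and $b_*$ are small.

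By Lemma 1, we may assume $(\log\tilde J)''\le-7/(5L)$ on $[-c_1,c_1]$. On that interval $D(t,\tilde\tau)=\{1+O(c_1)\}|v-\tilde v|$, where $\tilde\tau=\tau+p\tilde v$. As $c_1$ is small,

$$
\tilde J(t)/\tilde J(\tilde\tau)\le\exp\{-7(v-\tilde v)^2/(10L)\}\le1-D(t,\tilde\tau)^2/(2L).
$$

Outside the interval, $\tilde J=J$ and $D(t,\tau)\ge c_1/2$. Moreover, $\tilde J(\tilde\tau)/J(\tau)=1+O(\epsilon^\kappa)$ and $D(\tilde\tau,\tau)=O(\epsilon)$. So the original (C2) implies (C2) with $2L$ there as well. In particular, $\tilde\tau$ is the global maximizer.

Finally, $\tilde J/J=1+O(\epsilon^\kappa)$ wherever $J$ changes. Any level that reaches the new threshold in (C3) therefore reaches the old one. The quantities $p_t|q'|/q$ are unchanged for $|v|\ge c_1$. Elsewhere they change by $O(\epsilon)$, by (11), (b) and (c). Hence (C3) holds with $2L$.

*Testing.* Bound the Kullback–Leibler divergence of each observation by its chi-squared divergence, and recall that the actual densities carry a factor $p$. The divergence between the two joint laws is at most

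$$
CNp\int\xi^2+CMp\int\eta^2\le Ca^2(Nph^{2s+1}+Mp\delta^2b^{2s+1})\le Ca^2.
$$

For small $a$ this is at most $1/2$. Pinsker's inequality then bounds the total variation distance by $1/2$. Under one of the two laws, any estimator misses its target by at least $p|\tilde v|/2$ with probability at least $1/4$. This proves the theorem for $b\le b_*$.

If $b>b_*$, perturb the difference as above, with $b_*$ in place of $b$ throughout. Then

$$
|T|\ge ca(b_*^s+\delta b_*^{s-1}),\qquad\rho\le Cb_*(b_*^s+\delta b_*^{s-1}),\qquad\epsilon\le Cb_*^{s-2}.
$$

So $|\tilde v|$ is bounded below by a constant. Membership in the class is checked as before. The divergence is at most $Ca^2(b_*/b)^{2s+1}\le Ca^2$, and the same testing argument applies. ∎

## Appendix C. Proof of Proposition 1

For the stated distributions, $|Q_G-Q_F|\le C(1+|Q_G|)$ and $(1+|Q_G|)/q_G\le Cp_t$. Thus $J/\sqrt N$ is at most $C\sqrt{p_t}$. This function is continuous, is not identically zero, and does not depend on $N$. The first claim follows.

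Let $k$ be the kernel and $w\asymp N^{-1/7}$ a bandwidth. Since $k$ has bounded variation, each density estimate differs uniformly from its mean by $O_P(N^{-1/2}/w)=o_P(1)$. Both estimates are therefore uniformly bounded in probability. So are the sample quantiles on $[\varepsilon,1-\varepsilon]$. The supremum of the original criterion over this interval is thus $O_P(\sqrt N)$.

At $t=1-1/N$, the sample quantiles are the observations $X_{(N-1)}$ and $Y_{(N-1)}$. At an observation, the density estimate from its own sample is at least $k(0)/(Nw)$. The estimated standard error at this level is therefore at most $CN^{-1/7}$.

The variable $N\{1-G(Y_{(N-1)})\}$ converges in law to a gamma variable with shape two. Hence $N^{-1/\nu}Y_{(N-1)}$ has a positive, continuously distributed limit. The independent variable $N^{-1/\nu}X_{(N-1)}$ tends to zero in the normal case, and has the same limit law in the translated case. So $N^{-1/\nu}|Y_{(N-1)}-X_{(N-1)}|$ converges in law to an almost surely positive variable.

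The criterion at $1-1/N$, divided by $\sqrt N$, is at least

$$
cN^{1/\nu+1/7-1/2}\cdot N^{-1/\nu}|Y_{(N-1)}-X_{(N-1)}|.
$$

For $\nu<14/5$ the exponent is positive, so this tends to infinity in probability. ∎
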